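# What the Exploration Network Learns in Neural Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The active learner I-NeurAL predicts with the sum of two networks and feeds the normalized input gradient of the first network to the second. This embedding was introduced to save computation. We show that it also changes what can be learned. We consider infinitely wide ReLU networks, trained together by online SGD on a multi-index problem in dimension $d$ with information exponent $s\ge2$. We find the exact limit of the predictor after $d^a$ labels, for every $a<s$ outside a discrete set. In this range the first network, like every fixed-kernel method, learns only a constant. The pair learns the projection of the target onto an explicit space of polynomials. Learning starts at $d^{8/5}$ labels when $s=2$ and at $d^{s-1/2}$ labels when $s\ge3$. When $s=2$ and the quadratic part of the target is nondegenerate, degree $p\ge2$ is learned at $d^{4p/(2p+1)}$ labels, whereas a kernel needs $d^p$. All of these exponents are sharp.

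## 1 Introduction

Guarantees for neural active learning are usually proved for very wide networks, which behave like kernel methods [5, 6]. This is costly in high dimension, because a kernel method needs about $d^p$ examples to learn a polynomial of degree $p$ [7].

The algorithm I-NeurAL of Ban et al. [1] uses two wide networks. An exploitation network fits the label, and an exploration network fits the residual. The second network reads the *Derivative-Context (DC) embedding*, which consists of the instance and the normalized input gradient of the first network. The earlier EE-Net [2] used the parameter gradient, and [1] replaced it because the input gradient is a shorter vector.

The two choices differ in a way that the existing analysis does not see. First, the parameter gradient of a wide network stays fixed during training, while the input gradient moves with the labels. Second, the regret bound of [1] is stated through an approximation error of the exploration network, and this error is never evaluated. We therefore ask: *can two networks that learn no features, joined by the DC embedding, learn something that one network cannot, and exactly what do they learn?*

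### 1.1 Main contributions

We answer this question for multi-index targets at infinite width, with every label queried. (1) We identify the limit of the predictor throughout the range in which the exploitation network learns only a constant. The networks are trained simultaneously, so the embedding changes in every round. (2) We obtain sharp label exponents that are smaller than those of every fixed kernel. For nondegenerate targets with $s=2$, the kernel thresholds $d^2,d^3,d^4,\dots$ become $d^{8/5},d^{12/7},d^{16/9},\dots$, all below $d^2$. (3) We transfer the results to the population regret of [1]. For XOR, the regret is asymptotically at least $1/4$ below $d^{8/5}$ labels and vanishes just above that exponent.

### 1.2 Related Work

The guarantees for streaming neural active learning in [1, 3, 4] are upper bounds in terms of data-dependent complexity measures. They do not separate the two-network design from a single network.

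Gradients are known to reveal hidden subspaces. One large gradient step on the first layer of a network finds the subspace from about $d^s$ examples [10, 11], and [11] shows that this order is needed for such alignment. Recursive feature machines [12] rescale the input by the average outer product of the gradients of a kernel predictor.

The closest results are due to Zhu, Davis, Drusvyatskiy and Fazel, for data on the hypercube. In [14] they recover the subspace from $d^{p+\delta}$ examples when the part of the target of degree at most $p$ involves all of its directions. They leave the risk of the second kernel fit as a conjecture. In [13] they observe that partial derivatives of a kernel predictor detect degree-$s$ signal from $d^{s-1/2}$ examples on. They also give a faster iterative method for targets that depend on a few coordinates. The DC embedding does not average gradients, estimate a subspace, or use a preferred basis. Our results lie entirely below $d^s$, and they determine the second learner's risk from both sides.

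That an amplified subspace makes polynomials cheaper for a kernel is known from [8]. A sequence of accumulating thresholds, in the step size, appears in [15]. Methods that train their features can need fewer examples than the pair studied here [16, 17], and we claim no optimality among all algorithms.

Sections 2 and 3 give the problem and the algorithm. Section 4 states the results and Section 5 concludes.

## 2 Problem Definition

In round $t$, an instance $x_t$ is drawn uniformly from the unit sphere $\mathbb S^{d-1}$, together with a label $y_t\in\{0,1\}$. The rounds are independent, and
$$\mathbb P(y=1\mid x)=h(x)=g(z),\qquad z=\sqrt d\,U^\top x .$$
The unknown matrix $U\in\mathbb R^{d\times r}$ has orthonormal columns. The measurable link $g:\mathbb R^r\to[0,1]$ is fixed as $d\to\infty$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^r$, and let $\|\cdot\|_\gamma$ be the norm of $L^2(\gamma)$. Write $g=\sum_jg_j$ for the decomposition into Hermite components of degree $j$. Ordinary gradients are denoted by $D$.

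**Definition 2.1 (Information exponent [16]).** The information exponent $s$ is the least $j\ge1$ with $g_j\ne0$.

We assume $s\ge2$. For example, XOR, $g=\mathbf 1\{z_1z_2>0\}$, has $s=2$.

**Definition 2.2 (Population regret [1]).** A score $f$ predicts $\mathbf 1\{f(x)>1/2\}$. The latest population regret $R_T$ is the expected excess of the 0-1 loss of the returned score over that of the Bayes classifier. Its Gaussian counterpart, for $P:\mathbb R^r\to\mathbb R$, is
$$\operatorname{Reg}(P)=\int|2g-1|\,\big|\mathbf 1\{P>\tfrac12\}-\mathbf 1\{g>\tfrac12\}\big|\,d\gamma .$$

## 3 The Algorithm

*Networks.* Both networks are fully connected ReLU networks without biases, of fixed depth $L\ge3$. At infinite width, such a network starts as a Gaussian process and follows kernel gradient descent [5, 6]. On unit vectors, the normalized covariance and neural tangent kernel are functions of the inner product, $\Sigma(u)=\sum_jc_ju^j$ and $\kappa(u)=\sum_jb_ju^j$. We use only the following properties:
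$$b_j,c_j>0,\qquad \sum_jb_j=\sum_jc_j=\sum_jjc_j=1,\qquad c_{2j}\ge j^{-O(1)}\ \text{ as } j\to\infty.\tag{3.1}$$
They hold because $\Sigma$ is the $(L-1)$-fold composition of $(\sqrt{1-u^2}+(\pi-\arccos u)u)/\pi$ and $L\kappa-\Sigma$ has nonnegative coefficients. The function being composed has value and derivative $1$ at $u=1$. Its coefficients are nonnegative, positive in degree $1$ and in even degrees, and of order $j^{-5/2}$ in degree $2j$. We write $\kappa_x=\kappa(\langle x,\cdot\rangle)$.

*DC embedding.* The networks are positively homogeneous. Accordingly, $\nabla f$ denotes the gradient of the 1-homogeneous extension of a function $f$ on the sphere, so that $\langle x,\nabla f(x)\rangle=f(x)$. With exploitation network $f_t^1$ and exploration network $f_t^2$, the embedding and the score of [1] are
$$\phi_t(x)=\frac1{\sqrt2}\Big(\frac{\nabla f^1_t(x)}{|\nabla f^1_t(x)|},\ x\Big),\qquad f_t(x)=f_t^1(x)+f_t^2(\phi_t(x)).$$
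A zero gradient is replaced by a fixed unit vector.

**Algorithm 1 (I-NeurAL at infinite width).** The inputs are the horizon $T$, the step size $\eta$ and the initialization scale $\sigma$.

1. Draw independent centered Gaussian processes $f_0^1$ on $\mathbb S^{d-1}$ and $f_0^2$ on $\mathbb S^{2d-1}$, with covariance $\sigma^2\Sigma$.
2. For $t=1,\dots,T$, predict with $f_{t-1}(x_t)$, query $y_t$, put $\varphi_t=\phi_{t-1}(x_t)$, and update
$$\begin{aligned}e_t&=y_t-f^1_{t-1}(x_t),& f^1_t&=f^1_{t-1}+\eta e_t\kappa_{x_t},\\ \epsilon_t&=e_t-f^2_{t-1}(\varphi_t),& f^2_t&=f^2_{t-1}+\eta\epsilon_t\kappa_{\varphi_t}.\end{aligned}$$
3. Return $\hat f=f_{\hat t}$, where $\hat t$ is uniform on $\{0,\dots,T-1\}$.

By step 3, the expected cumulative population regret equals $TR_T$.

**Remark 3.1.** Algorithm 1 keeps the embedding, the residual targets, the simultaneous warm-started training and the output rule of [1]. It uses one score for two classes, queries every label, and takes each step on the newest example instead of a replayed batch. We take these dynamics as the definition of the infinite-width algorithm and prove no finite-width approximation.

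## 4 Regret Analysis

**Assumption 4.1.** We have $\sigma\to0$, $\sigma=d^{-o(1)}$, $\eta=o(\sigma^2)$, $T\le d^{O(1)}$, and $\tau:=\eta T=d^{a+o(1)}$ for a fixed $a\in(0,s)$.

For example, take $\sigma=1/\log d$, $\eta=1/\log^3d$ and $T=\lceil d^a\rceil$. All label counts in this paper refer to this choice.

**Definition 4.1.** For $a<s-\frac12$, let $\mathcal V_a$ be the space of polynomials in $z$ of degree at most $s-1$. For $s-\frac12<a<s$, let
$$\mathcal V_a=\operatorname{span}\big\{(Dg_s(z))^\alpha z^\beta:\ \alpha,\beta\in\mathbb N_0^r,\ \ 2(s-a)|\alpha|+|\beta|<a\big\}.\tag{4.1}$$
Call $a$ *regular* if $a<s-\frac12$, or if $a>s-\frac12$ and replacing $<$ by $\le$ in (4.1) leaves the span unchanged. Let $g^{(a)}$ be the orthogonal projection of $g$ onto $\mathcal V_a$ in $L^2(\gamma)$.

The space $\mathcal V_a$ is finite-dimensional, and irregular values can accumulate only at $s$.

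**Theorem 4.1.** Suppose Assumption 4.1 holds and $a$ is regular. For a fresh instance $x$,
$$\mathbb E\big(f^1_{\hat t}(x)-g_0\big)^2\to0\qquad\text{and}\qquad\mathbb E\big(\hat f(x)-g^{(a)}(z)\big)^2\to0 .$$

**Theorem 4.2.** Under the same conditions, $\liminf R_T\ge\inf_{P\in\mathcal V_a}\operatorname{Reg}(P)$. If $g^{(a)}\not\equiv\frac12$, then
$$R_T\to\operatorname{Reg}(g^{(a)})\le2\|g-g^{(a)}\|_\gamma .$$

**Corollary 4.1.** Put $a_2=8/5$ and $a_s=s-\frac12$ for $s\ge3$, and let $a$ be regular.

1. If $a<a_s$, then $g^{(a)}=g_0$. If $a>a_s$, then $\|g-g^{(a)}\|_\gamma\le\|g-g_0-g_s\|_\gamma$.
2. Let $s=2$ and let the Hessian of $g_2$ be invertible. For every $p\ge2$,
$$g^{(a)}=g_0+\dots+g_p\qquad\text{when}\qquad\frac{4p}{2p+1}<a<\frac{4(p+1)}{2p+3}.$$
3. In the setting of part 2, and for every link with $r=1$, we have $\|g-g^{(a)}\|_\gamma\to0$ as $a\uparrow s$. Hence any fixed positive regret is reached with $d^{s-\delta}$ labels for some $\delta>0$.
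4. For the parity $g=\mathbf 1\{z_1\cdots z_s>0\}$, we have $\liminf R_T\ge2^{-s}$ when $a<a_s$. We have $R_T\to0$ when $s=2$ and $\frac85<a<\frac{12}7$, and when $s=3$ and $\frac52<a<\frac{18}7$.

**Comparison with fixed kernels.** The following is a form of the known dimension lower bound [7, 9].

**Lemma 4.1.** Let $U$ be uniformly random. Suppose a learner returns a score $f$ in a linear space of dimension $O(T)$ that is determined by its initialization and by $x_1,\dots,x_T$. If $T=o(d^p)$, then $\liminf\mathbb E(f(x)-h(x))^2\ge\sum_{j\ge p}\|g_j\|_\gamma^2$.

The lemma covers one infinitely wide network with any query rule and any pseudo-labels. It also covers two such networks joined by a fixed embedding, such as the parameter gradient. The label counts compare as follows.

| Component of the target | Fixed kernel needs | Algorithm 1 needs and achieves |
|---|---|---|
| $g_2$, when $s=2$ | $d^2$ | $d^{8/5}$ |
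| $g_p$, when $s=2$ and $g_2$ is nondegenerate | $d^p$ | $d^{4p/(2p+1)}$ |
| $g_s$, when $s\ge3$ | $d^s$ | $d^{s-1/2}$ |

**Remark 4.1.** Up to factors $d^{o(1)}$, the embedding contains $Dg_s(z)$ at amplitude $d^{a-s}$ and $z$ at amplitude $d^{-1/2}$. A monomial in (4.1) therefore has squared kernel norm about $d^{2(s-a)|\alpha|+|\beta|}$, while SGD can reach squared norm $d^a$. The initialization also leaves noise of size $d^{-1/2}$ in every direction of the normalized gradient. This noise hides $Dg_s$ until $a>s-\frac12$.

**Remark 4.2.** In general the pair does not learn in order of degree. For the parity with $s=3$, the polynomial $z_1^3$ lies in no $\mathcal V_a$, while $(z_1z_2)^{100}$ lies in $\mathcal V_a$ for $a$ near $3$.

## 5 Conclusion

A wide network whose predictions are still trivial can already pass useful information to a second wide network through its input gradient. We determined exactly what the second network learns from it, and obtained a polynomial saving in labels over every fixed kernel. The effect of selective querying, finite-width rates, and the range $a\ge s$ remain open.

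---

**Appendix.** Section 6 proves the two theorems. Section 7 proves Corollary 4.1 and Lemma 4.1.

## 6 Proofs of Theorems 4.1 and 4.2

Throughout, $x$ is a fresh instance and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The constants $c,C>0$ do not depend on $d$, and estimates are uniform in $t\le T$. We write
$$x=X(z/\sqrt d),\qquad X(v)=Uv+\sqrt{1-|v|^2}\,w .$$
Here $w$ is uniform on the unit sphere orthogonal to the columns of $U$ and is independent of $z$. Note that $|x-w|\le2|z|/\sqrt d$.

### 6.1 Proof of Theorem 4.1

The first claim is Lemma 6.1(1), since $\theta_{0,\hat t}\to1$ in probability.

For the second, put $g^\perp=g-g^{(a)}$. Then
$$\mathbb E(\hat f-g^{(a)})^2=\mathbb E(\hat f-g)^2-\mathbb E(g^\perp)^2+2\,\mathbb E[\hat fg^\perp]-2\,\mathbb E[g^{(a)}g^\perp].$$
By Lemmas 6.3 and 6.7, the first two terms together have limit superior at most $0$, the last term vanishes, and $\|\hat f(x)\|_2=O(1)$. It remains to show that $\mathbb E[\hat fg^\perp]\to0$.

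Lemma 6.4 gives a random $P\in\mathcal V_a$, independent of $z$, such that $\hat f(x)-P(z)\to0$ in probability. All norms on $\mathcal V_a$ are equivalent, so the Paley–Zygmund inequality gives $\mathbb P(|P(z)|\ge\|P\|_\gamma/2\mid P)\ge c$. For a fixed large $K$, the event $\mathcal A=\{\|P\|_\gamma\le K\}$ therefore satisfies $\mathbb P(\mathcal A^c)\le C/K^2+o(1)$. Now write
$$\mathbb E[\hat fg^\perp]=\mathbb E[Pg^\perp\mathbf 1_{\mathcal A}]+\mathbb E[(\hat f-P)g^\perp\mathbf 1_{\mathcal A}]+\mathbb E[\hat fg^\perp\mathbf 1_{\mathcal A^c}].$$
The first term is $O(K/d)$, by independence, orthogonality and Lemma 6.7. The second vanishes, because $(\hat f-P)\mathbf 1_{\mathcal A}$ is bounded in $L^2$ and tends to $0$ in probability, while $g^\perp(z)$ is bounded in $L^4$. The third is at most $C/K+o(1)$ in absolute value, by Cauchy–Schwarz and independence. Letting $K\to\infty$ completes the proof. ∎

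### 6.2 Proof of Theorem 4.2

By Lemmas 6.4 and 6.5, $\hat f(x)$ and $P(z)$ give the same prediction with probability $1-o(1)$. Conditioning on $P$ and using Lemma 6.7 gives $R_T=\mathbb E\operatorname{Reg}(P)+o(1)$, which proves the lower bound.

If $g^{(a)}\not\equiv\frac12$, then $\{g^{(a)}=\frac12\}$ is a null set. By Theorem 4.1, $\hat f(x)$ and $g^{(a)}(z)$ then give the same prediction with probability $1-o(1)$. Finally, $|g-\frac12|\le|g-g^{(a)}|$ wherever $g$ and $g^{(a)}$ give different predictions. ∎

### 6.3 Main Lemmas

The notation for spherical harmonics is given in Lemma 6.6. Let $\mathcal F_t$ be generated by the initialization and the first $t$ examples. Put $\Gamma=f_0^1/\sigma$ and $\theta_{j,t}=1-(1-\eta\lambda_j)^t$.

Given $\mathcal F_{t-1}$, the mean of $\Pi_j(f^1_t-f^1_{t-1})$ is $\eta\lambda_j\Pi_j(h-f^1_{t-1})$. Unrolling this recursion gives, for any fixed $Q\ge s$,
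$$f^1_t=\sigma(\Gamma^>+Z_t)+m_t+M_t+H_t,\tag{6.1}$$
where
$$\Gamma^>=\Pi_{>Q}\Gamma,\quad Z_t=\sum_{j\le Q}(1-\theta_{j,t})\Pi_j\Gamma,\quad m_t=\sum_{j\le Q}\theta_{j,t}\Pi_jh,\quad H_t=\eta\sum_{i\le t}e_i\Pi_{>Q}\kappa_{x_i},$$
$$M_t=\sum_{j\le Q}\eta\lambda_j\sqrt{N_j}\sum_{i\le t}(1-\eta\lambda_j)^{t-i}\big(e_i\psi_{j,x_i}-\mathbb E[e_i\psi_{j,x_i}\mid\mathcal F_{i-1}]\big).$$
We fix $Q\ge4s$ so large that $Td\,N_{Q+1}^{-1/2}=O(d^{-s})$. For $j>s$ we have $\theta_{j,t}\le\tau/N_j=O(1/d)$, so Lemma 6.7 gives
$$m_t(x)=\theta_{0,t}g_0+\theta_{s,t}g_s(z)+\pi_t(z).\tag{6.2}$$
Here $\pi_t$ is a polynomial of degree at most $Q$ with coefficients $O(1/d)$.

Put $\rho_t=\theta_{s,t}/\sigma\le d^{a-s+o(1)}$ and $\Delta_t(x)=\sigma^{-1}\nabla(m_t+M_t+H_t)(x)-\sqrt d\rho_tUDg_s(z)$. Then
$$\sigma^{-1}\nabla f^1_t(x)=\nabla\Gamma^>(x)+\nabla Z_t(x)+\sqrt d\,\rho_t\,UDg_s(z)+\Delta_t(x).\tag{6.3}$$

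**Lemma 6.1 (Exploitation network).** For each fixed $q\ge2$, the following hold.

1. $\|e_t\|_q=O(1)$ and $\|f^1_t(x)-\theta_{0,t}g_0\|_2=o(1)$.
2. $\mathbb E|\nabla H_t(x')|=O(d^{-s})$, uniformly over fixed $x'\in\mathbb S^{d-1}$.
3. $\mathbb E|\Delta_t(x)|=o(\sqrt d)$, $\ \mathbb E|\Delta_t(x)-\Delta_t(w)|=o(1)$, and $\|U^\top(\Delta_t-\sigma^{-1}\nabla H_t)(x)\|_q=o(1)$.

*Proof.* Martingale differences in a Hilbert space satisfy $\|\sum_iY_i\|_q^2\le C_q\sum_i\|Y_i\|_q^2$, by the Burkholder and Minkowski inequalities [18]. Also $\eta^2\lambda_j^2N_j\sum_{n\ge0}(1-\eta\lambda_j)^{2n}\le\eta$. Hence every vector-valued linear map $\Lambda$ that depends only on $x$ satisfies
$$\|\Lambda M_t\|_q\le C\sqrt\eta\max_{i\le t,\,j\le Q}\|e_i\,\Lambda\psi_{j,x_i}\|_q .\tag{6.4}$$

(1) The claim does not involve $Q$, so in this part we may take $Q\ge qs$. Let $A_t=\max_{i\le t}\|e_i\|_q$ and $A_0=0$. By rotation invariance, $\langle x_i,x\rangle$ is independent of $e_i$. Thus (6.4) gives $\|M_t(x)\|_q\le C\sqrt\eta A_t$.

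The function $\Pi_{>Q}\kappa_{x_i}$ is bounded by $1$ and has squared $L^2$ norm at most $1/N_{Q+1}$. Therefore $\|H_t(x)\|_q\le\tau N_{Q+1}^{-1/q}A_t=o(1)A_t$. The Gaussian term of (6.1) has variance at most $\sigma^2$. Together with (6.2), this gives
$$\|f^1_t(x)-\theta_{0,t}g_0\|_q\le o(1)(1+A_t).$$
It follows that $\|e_{t+1}\|_q\le1+o(1)(1+A_t)$. By induction, $A_T\le2$ for large $d$.

(2) The norm $|\nabla\Pi_{>Q}\kappa_{x_i}(x')|$ depends only on $\langle x_i,x'\rangle$. Its second moment is therefore $\sum_{j>Q}\lambda_j^2N_j\ell_j=O(d^{-Q})$. Cauchy–Schwarz gives the bound $C\tau d^{-Q/2}=O(d^{-s})$.

(3) If $f$ is the restriction to the sphere of a smooth function $F$, then $\nabla f=DF+(F-\langle x,DF\rangle)x$. With $\zeta=\sqrt d\langle x_i,x\rangle$, this gives
$$\nabla\psi_{j,x_i}(x)=\sqrt d\,G_j'(\zeta)\,x_i+\big(G_j(\zeta)-\zeta G_j'(\zeta)\big)x .$$
In every $L^q$, this vector is $O(\sqrt d)$ and its image under $U^\top$ is $O(1)$. Replacing $x$ by $w$ changes both $x$ and $\zeta$ by $O(d^{-1/2})$ in every $L^q$, so it changes the vector by $O(1)$. By (6.4), part 1, Cauchy–Schwarz and $\sqrt\eta=o(\sigma)$, the term $\sigma^{-1}\nabla M_t$ satisfies all three bounds.

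Applying the same gradient formula to (6.2) gives
$$\nabla m_t(x)-\sqrt d\,\theta_{s,t}UDg_s(z)=\theta_{0,t}g_0\,x+O\big(d^{-c}(1+|z|)^Q\big).$$
Since $\sigma=d^{-o(1)}$, this term divided by $\sigma$ also satisfies the three bounds. Part 2 handles $H_t$. ∎

Let $\mathcal G$ be generated by the $T$ training examples, by $\Pi_{\le Q}\Gamma$, and by the vectors $\nabla\Gamma^>(x_i)$ for $i\le T$. Since $\Gamma^>(x_i)=\langle x_i,\nabla\Gamma^>(x_i)\rangle$, all the $e_i$ and $\varphi_i$ are $\mathcal G$-measurable. So are the functions $Z_t$, $H_t$ and $\Pi_{\le Q}f_t^1$, and hence also $M_t$ and $\Delta_t$.

By Lemma 6.6, given $x$ the vector $\nabla\Gamma^>(x)$ has covariance $B_x^2$, where
$$B_x=\nu_1xx^\top+\nu_2(I-xx^\top),\qquad c\le\nu_1,\nu_2\le1 .$$
Shifting a centered Gaussian vector can only decrease the probability of a centered ball (Anderson's inequality). Hence there is $c_*>0$ such that a standard Gaussian $\xi\in\mathbb R^d$ satisfies
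$$\mathbb P\big(|B_{x'}\xi+b|\le c_*\sqrt d\big)\le e^{-cd}\qquad\text{for all fixed }x'\text{ and }b.\tag{6.5}$$

**Lemma 6.2 (The initial gradient is fresh noise).** On an enlarged probability space there is a standard Gaussian $\xi$, independent of $(\mathcal G,x)$, such that $\mathbb P(\nabla\Gamma^>(x)\ne B_x\xi)=O(d^{-s})$.

*Proof.* Let $C(x',x'')$ be the cross-covariance of $\nabla\Gamma^>(x')$ and $\nabla\Gamma^>(x'')$. For independent uniform points, orthogonality of the gradients of spherical harmonics gives
$$\mathbb E\|C(x',x'')\|_F^2=\sum_{j>Q}(\tilde c_j\ell_j)^2/N_j\le d^2/N_{Q+1}.$$
Condition on $x_1,\dots,x_T,x$ and whiten each of the $T+1$ gradients. Their joint covariance is $I+E$, where $\mathbb E\|E\|_F\le CTdN_{Q+1}^{-1/2}=O(d^{-s})$.

If $\|E\|_F\le\frac12$, the relative entropy of $N(0,I+E)$ with respect to $N(0,I)$ is at most $\|E\|_F^2/2$. By Pinsker's inequality, the total variation distance is thus at most $2\|E\|_F$ in all cases. The same bound holds for the marginal law of the first $T$ gradients. So the joint law is within $4\|E\|_F$ of the product of that marginal and the law of the last gradient.

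Given the points, the labels and $\Pi_{\le Q}\Gamma$ are independent of $\Gamma^>$. A maximal coupling, conditional on $(\mathcal G,x)$, now gives $\xi$. ∎

**Lemma 6.3 (Upper bound).** We have $\limsup\mathbb E(\hat f(x)-h(x))^2\le\|g-g^{(a)}\|_\gamma^2$.

*Proof.* Fix $\delta\in(0,1)$ and put $t_0=\lceil\delta T\rceil$. In the notation of Lemma 6.8, we construct deterministic vectors $\Theta^*_t$, for $t_0\le t\le T$, such that
$$\max_t|\Theta^*_t|+\sum_{t>t_0}|\Theta_t^*-\Theta^*_{t-1}|=o(\sqrt\tau),\qquad\big\|\langle\Theta_t^*,\Psi(\phi_t(x))\rangle+g_0-g^{(a)}(z)\big\|_2=o(1).\tag{6.6}$$
If $a<s-\frac12$, take $\Theta^*_t=0$. Suppose now that $a>s-\frac12$.

*Step 1: reading $Dg_s$ from the embedding.* For $t\ge t_0$, the sequence $\rho_t=d^{a-s+o(1)}$ is increasing, and $\sqrt d\rho_t\to\infty$. Also $\theta_{j,t}\to1$ for $j<s$ and $\theta_{j,t}\to0$ for $j\ge s$.

Given $x$, the vector $W=\nabla\Gamma^>(x)+\nabla Z_t(x)$ is Gaussian with covariance at most $I$. Its variance in each tangent direction tends to $\chi^2:=\sum_{j\ge s}jc_j$. By (6.3) and Lemma 6.1, $|\nabla f^1_t(x)|/(\sigma\sqrt d)\to\chi$ in probability.

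Let $\mathcal E$ be the event that $|\nabla H_t(x)|\le\sigma$ and $|\nabla f^1_t(x)|\ge c_*\sigma\sqrt d$. By Lemma 6.1(2), Lemma 6.2 and (6.5), we have $\mathbb P(\mathcal E^c)\le d^{-s+o(1)}$. Write $\phi_t(x)=(\varphi',\varphi'')$. Then $\sqrt{2d}\,U^\top\varphi''=z$, and
$$\frac{\sqrt2\chi}{\rho_t}U^\top\varphi'=\frac{\chi\sigma\sqrt d}{|\nabla f^1_t(x)|}\Big(Dg_s(z)+\frac{U^\top(W+\Delta_t(x))}{\sqrt d\rho_t}\Big).\tag{6.7}$$
On $\mathcal E$ the prefactor is bounded, and it tends to $1$ in probability. By Lemma 6.1(3), the difference between (6.7) and $Dg_s(z)$, multiplied by $\mathbf 1_{\mathcal E}$, tends to $0$ in every $L^q$.

*Step 2: the comparator.* Expand $g^{(a)}-g_0=\sum k_{\alpha\beta}(Dg_s)^\alpha z^\beta$ over the indices in (4.1), and consider the function
$$\sum k_{\alpha\beta}\big(\sqrt2\chi\rho_t^{-1}U^\top\varphi'\big)^\alpha\big(\sqrt{2d}\,U^\top\varphi''\big)^\beta .$$
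A product of $j$ unit linear forms equals $\langle\Xi,\Psi(\cdot)\rangle$ for some $\Xi$ of norm $b_j^{-1/2}$. So this function is represented by $\Theta_t^*=\sum\rho_t^{-|\alpha|}d^{|\beta|/2}\Xi_{\alpha\beta}$, where the $\Xi_{\alpha\beta}$ have bounded norm and do not depend on $t$.

The strict inequality in (4.1) and the monotonicity of $\rho_t$ give the first half of (6.6). On $\mathcal E$, Step 1 gives the second half. The complement contributes $o(1)$, because $|\Theta_t^*|^2\,\mathbb P(\mathcal E^c)\le\tau d^{-s+o(1)}\to0$.

*Step 3: tracking the comparator,* as in [20]. In round $t>t_0$, apply Lemma 6.8 with $\Theta^*=\Theta^*_{t-1}$. By (6.6), Lemma 6.1(1) and $\mathbb Ef_0^2(\varphi_t)^2=\sigma^2$,
$$\mathbb E(\epsilon_t^*)^2=\mathbb Eh(1-h)+\|g-g^{(a)}\|_\gamma^2+o(1).$$
Changing the comparator after round $t$ costs at most $C\sqrt\tau|\Theta^*_t-\Theta_{t-1}^*|$ in expectation, and these costs sum to $o(\tau)$. The first $t_0$ rounds and the term $\mathbb E|\Theta_{t_0}-\Theta^*_{t_0}|^2$ cost at most $C\delta\tau+o(\tau)$. Summing and dividing by $(1-\eta)\tau$ gives
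$$\frac1T\sum_{t\le T}\mathbb E\epsilon_t^2\le\mathbb Eh(1-h)+\|g-g^{(a)}\|_\gamma^2+C\delta+o(1).$$
The left side equals $\mathbb Eh(1-h)+\mathbb E(\hat f-h)^2$. Let $\delta\to0$. ∎

**Lemma 6.4 (The score is nearly a polynomial).** Let $a$ be regular. For each $t$ there is a random $P_t\in\mathcal V_a$, independent of $z$, such that $\mathbb P(|f_t(x)-P_t(z)|>d^{-c})=o(1)$.

*Proof.* *Step 1: absorbing small shifts into the noise.* Put $\rho=\rho_t$ if $a>s-\frac12$, and $\rho=0$ otherwise. The vector
$$S=\Delta_t(x)-\Delta_t(w)+\sqrt d(\rho_t-\rho)UDg_s(z)$$
is $(\mathcal G,x)$-measurable, and $\mathbb E|S|=o(1)$. Given $(\mathcal G,x)$, the laws of $B_x\xi+S$ and $B_x\xi$ are within $C|S|$ in total variation. Hence there is a standard Gaussian $\xi'$, independent of $(\mathcal G,x)$, such that $B_x\xi+S=B_x\xi'$ with probability $1-o(1)$.

We construct $\xi$ and $\xi'$ independently of $f_0^2$. Then $\omega=(\mathcal G,w,\xi',f_0^2)$ is independent of $z$. It determines $\Theta_t$, and it determines the following functions of $u,v\in\mathbb R^r$:
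$$V(u,v)=Uu+\frac{B_{X(v)}\xi'+\nabla Z_t(X(v))+\Delta_t(w)}{\sqrt d},\qquad\Phi=\frac1{\sqrt2}\Big(\frac V{|V|},X\Big).$$
Let $(u_*,v_*)=(\rho Dg_s(z),z/\sqrt d)$. By (6.3), with probability $1-o(1)$,
$$f_t^1(x)=\sigma\sqrt d\,\langle X(v_*),V(u_*,v_*)\rangle,\qquad\phi_t(x)=\Phi(u_*,v_*).$$

*Step 2: smoothness.* Fix a large integer $n$. On the unit sphere of the span of $U$ and $w$, each coordinate of $\nabla Z_t$ is a polynomial of degree at most $Q+1$ in $r+1$ variables. At every point, $\mathbb E|\nabla Z_t|^2\le d$. Apply equivalence of norms on this fixed polynomial space to each coordinate, and sum the squares. This shows that the derivatives of $\nabla Z_t\circ X$ up to order $n$ have expected supremum $O(\sqrt d)$ on $\{|v|\le\frac12\}$. The same holds for $B_{X(v)}\xi'$.

By Markov's inequality, (6.5), and Lemmas 6.1 and 6.8, the following hold on an $\omega$-measurable event of probability $1-o(1)$:

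- the derivatives of $V$ up to order $n$ are at most $\log d$ on $\{|u|,|v|\le\frac12\}$;
- $|V(0,0)|\ge c_*$;
- $|\Theta_t|\le\sqrt\tau\log d$.

Outside this event, set $P_t=0$. On it, $|V|\ge c_*/2$ on the centered ball $\mathcal B$ of radius $\log^{-2}d$. The derivatives of $\Phi$ up to order $n$ are therefore at most $\log^Cd$ on $\mathcal B$.

*Step 3: truncating the kernel.* With probability $1-o(1)$, the points $x_1,\dots,x_T,x$ have pairwise inner products at most $\frac12$ in absolute value. In that case
$$\varphi_1,\dots,\varphi_t,\phi_t(x)\text{ have pairwise inner products in }[-\tfrac34,\tfrac34].\tag{6.8}$$
Let $J=\lceil\log^2d\rceil$, and let $\Psi_{\le J}$ keep the components of $\Psi$ of degree at most $J$. Under (6.8), the discarded components contribute at most $(3/4)^J\eta\sum_i|\epsilon_i|$ to $f_t(x)$. The mean of this bound is smaller than every power of $d$.

An $n$-th derivative of $\Phi^{\otimes j}$ is a sum of $j^n$ tensor products, each with at most $n$ factors other than the unit vector $\Phi$. Hence the function
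$$F=\sigma\sqrt d\,\langle X,V\rangle+\langle\Theta_t,\Psi_{\le J}(\Phi)\rangle+f_0^2(\Phi(0,0))$$
has derivatives of orders $1,\dots,n$ bounded by $d^{\max(a,1)/2+o(1)}$ on $\mathcal B$.

With probability $1-o(1)$ we have $|z|\le\log d$, and then $|u_*|\le d^{a-s+o(1)}$ and $|v_*|\le d^{-1/2+o(1)}$. The process $f_0^2$ is independent of $(\Phi,z)$. By (3.1), $1-\Sigma(u)\le1-u$, so the increment of $f_0^2$ between two points has variance at most their squared distance. Consequently $|f_t(x)-F(u_*,v_*)|\le d^{-c}$ with probability $1-o(1)$.

*Step 4: Taylor expansion.* Expand $F$ at $0$ to order $n-1$. For $n$ large, the remainder at $(u_*,v_*)$ is $O(d^{-c})$. The term of index $(\alpha,\beta)\ne0$ is an $\omega$-measurable multiple of $(Dg_s(z))^\alpha z^\beta$. Its size is at most
$$d^{\,(\max(a,1)-2(s-a)|\alpha|-|\beta|)/2+o(1)} .$$
If $a>s-\frac12$, regularity shows that each term either lies in $\mathcal V_a$ or is $O(d^{-c})$. If $a<s-\frac12$, only terms with $\alpha=0$ occur, and those with $|\beta|\ge s$ are $O(d^{-c})$. Let $P_t$ be the sum of the terms that remain. ∎

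**Lemma 6.5 (No near ties).** For every fixed $c>0$, $\mathbb P(|f_t(x)-\frac12|\le d^{-c})=o(1)$.

*Proof.* Condition on the examples, on $x$, on $f_0^1$, and on $f_0^2(\varphi_1),\dots,f_0^2(\varphi_t)$. This fixes $f_t(x)-f_0^2(\phi_t(x))$. Consider the $t+1$ points in (6.8). Their Gram matrix under $\Sigma$ dominates their Gram matrix under $u\mapsto c_{2J}u^{2J}$. When (6.8) holds, the latter dominates $c_{2J}I/2$ by diagonal dominance. Thus $f_0^2(\phi_t(x))$ is conditionally Gaussian with variance at least $\sigma^2c_{2J}/2=d^{-o(1)}$, and the claim follows. ∎

### 6.4 Ancillary Lemmas

**Lemma 6.6 (Spherical harmonics).** Let $\Pi_j$ be the projection onto the spherical harmonics of degree $j$. Let $N_j$ be the dimension of this space, and put $\ell_j=1+j(j+d-2)$. All limits below are for fixed $j$ and $Q$.

1. $N_j$ increases with $j$, $N_j\sim d^j/j!$, and $\sup_{j>Q}\ell_j/N_j=O(d^{-Q})$.
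2. If $Y$ and $Y'$ are spherical harmonics and $Y$ has degree $j$, then $\mathbb E\langle\nabla Y,\nabla Y'\rangle=\ell_j\,\mathbb E[YY']$.
3. The eigenvalue $\lambda_j\ge0$ of $\kappa$ in degree $j$ satisfies $\sum_j\lambda_jN_j=1$ and $\lambda_jN_j\to b_j$. Moreover, $\Pi_j\kappa_{x'}=\lambda_j\sqrt{N_j}\,\psi_{j,x'}$, where $\psi_{j,x'}=G_j(\sqrt d\langle x',\cdot\rangle)$ has unit $L^2$ norm and supremum $\sqrt{N_j}$. The polynomial $G_j$ has degree $j$ and bounded coefficients.
4. The harmonic coefficients of $\Gamma$ are independent, with variance $\tilde c_j/N_j$ in degree $j$, where $\tilde c_j\to c_j$. The Gaussian vector $\nabla\Pi_j\Gamma(x')$ has independent radial and tangent parts. Its variance is $\tilde c_j$ along $x'$ and $\tilde c_j(\ell_j-1)/(d-1)\to jc_j$ in each tangent direction. Each of these two variances sums to $1$ over $j$. In particular, $\sum_j\tilde c_j\ell_j=d$.

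*Proof.* The Gegenbauer expansions and their limits are standard [7]. Part 2 holds because $\ell_j-1$ is the Laplace–Beltrami eigenvalue and the radial derivative of $Y$ is $Y$. The two sums in part 4 are $\Sigma(1)$ and $\Sigma'(1)$. For the supremum in part 1, use $N_j\ge\binom{j+d-2}j$ and $\ell_j\le2j(j+d-2)$. Consecutive terms of the sequence $j(j+d-2)/\binom{j+d-2}j$ have ratio $(j+1)^2/(j(j+d-2))$, which is at most $1$ for $d\ge5$. ∎

**Lemma 6.7 (Gaussian limit).** The density of $z$ differs from that of $\gamma$ by at most $Cd^{-1}e^{-|z|^2/4}$. For fixed $j$, $\Pi_jh$ is a polynomial in $z$ of degree at most $j$ whose coefficients differ from those of $g_j$ by $O(1/d)$.

*Proof.* The density is $(2\pi)^{-r/2}(1+O(1/d))(1-|z|^2/d)_+^{(d-r-2)/2}$. For $|z|^2\le\sqrt d$, its ratio to the Gaussian density is $1+O((1+|z|^4)/d)$. For larger $|z|$, both densities are at most $Ce^{-|z|^2/3}$. This proves the first claim.

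The polynomial $\Pi_{\le j}h$ is invariant under the orthogonal maps that fix $U$, so on the sphere it is a polynomial in $z$ of degree at most $j$. It is therefore the projection of $g$ onto such polynomials under the law of $z$. By the first claim, its normal equations differ from the Gaussian ones by $O(1/d)$. ∎

Let $\Psi(\varphi)=(\sqrt{b_j}\,\varphi^{\otimes j})_{j\ge0}$. This is a unit vector in a Hilbert space, and $\langle\Psi(\varphi),\Psi(\varphi')\rangle=\kappa(\langle\varphi,\varphi'\rangle)$. Thus $f_t^2=f_0^2+\langle\Theta_t,\Psi(\cdot)\rangle$ with $\Theta_t=\eta\sum_{i\le t}\epsilon_i\Psi(\varphi_i)$.

**Lemma 6.8 (One step of least squares, cf. [19]).** For any $\Theta^*$, put $\epsilon^*_t=e_t-f_0^2(\varphi_t)-\langle\Theta^*,\Psi(\varphi_t)\rangle$. Then
$$|\Theta_t-\Theta^*|^2+\eta(1-\eta)\epsilon_t^2\le|\Theta_{t-1}-\Theta^*|^2+\eta(\epsilon_t^*)^2 .$$
Consequently, $\mathbb E|\Theta_t|^2+\eta\sum_{i\le t}\mathbb E\epsilon_i^2\le C\eta t$.

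*Proof.* The squared distance changes by $2\eta\epsilon_t(\epsilon_t^*-\epsilon_t)+\eta^2\epsilon_t^2$, and $2\epsilon_t\epsilon^*_t\le\epsilon_t^2+(\epsilon_t^*)^2$. For the second claim, take $\Theta^*=0$ and use Lemma 6.1(1). ∎

## 7 Proofs of Corollary 4.1 and Lemma 4.1

*Proof of Corollary 4.1.* Call $2(s-a)|\alpha|+|\beta|$ the weight of $(\alpha,\beta)$. When $a>s-\frac12$, the weight is at least $2(s-a)(|\alpha|+|\beta|)$, and $\mathcal V_a$ contains every polynomial of degree less than $s$.

(1) Let $a<a_s$. Then $\mathcal V_a$ consists of the polynomials of degree less than $s$, so $g^{(a)}=g_0$. This holds by definition unless $s=2$ and $\frac32<a<\frac85$. In that case it holds because $4(2-a)>a$.

Now let $a>a_s$. If $s=2$, then $Dg_2=Az$ for a symmetric matrix $A$, and $z^\top Az=(Az)^\top A^+(Az)$, where $A^+$ is the pseudoinverse. This expression has weight $4(2-a)<a$. If $s\ge3$, then $\langle z,Dg_s\rangle$ has weight less than $2$, and $sg_s-\langle z,Dg_s\rangle$ has degree less than $s$. In both cases $g_0+g_s\in\mathcal V_a$.

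(2) Since $z$ is a linear function of $Az$, the space $\mathcal V_a$ consists of the polynomials of degree less than $a/(4-2a)$. This ratio equals $p$ at $a=4p/(2p+1)$.

(3) If $r=1$, repeated division by $Dg_s$ writes any polynomial as a combination of terms $(Dg_s)^iz^j$ with $j\le s-2$. Each such term has weight less than $a$ once $a$ is close to $s$. In the setting of part 2, every polynomial likewise lies in $\mathcal V_a$ for $a$ close to $2$. Polynomials are dense in $L^2(\gamma)$, and the statement about regret follows from Theorem 4.2.

(4) The function $g-\frac12$ is odd in each variable, and $g_s$ is a positive multiple of $z_1\cdots z_s$. A polynomial $P$ of degree less than $s$ satisfies
$$\sum_{\varepsilon\in\{\pm1\}^s}\varepsilon_1\cdots\varepsilon_s\big(P(\varepsilon_1z_1,\dots,\varepsilon_sz_s)-\tfrac12\big)=0 .$$
For almost every $z$, it therefore misclassifies at least one of these $2^s$ points. Thus $\operatorname{Reg}(P)\ge2^{-s}$, and Theorem 4.2 gives the lower bound.

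In the two stated ranges, (4.1) has exactly the indices with $|\alpha|+|\beta|\le2$. The only resulting monomial that is odd in every variable is $z_1\cdots z_s$. The other monomials are orthogonal to both $g-\frac12$ and $g_s$. Hence $g^{(a)}=\frac12+g_s$, which has zero regret. ∎

*Proof of Lemma 4.1.* The learner's space $\mathcal W$ is independent of $U$. We may assume that $f$ is the $L^2$ projection of $h$ onto $\mathcal W$, so $\|f\|\le1$. Then
$$\|f-h\|^2\ge\|\Pi_{\ge p}(f-h)\|^2\ge\|\Pi_{\ge p}h\|^2-2\,\|\operatorname{Proj}_{\mathcal W}\Pi_{\ge p}h\| .$$
By Schur's lemma, $\mathbb E_U\langle\psi,\Pi_{\ge p}h\rangle^2\le1/N_p$ for every function $\psi$ of unit norm. Summing over an orthonormal basis of $\mathcal W$ shows that the last term has mean $O(\sqrt{T/N_p})=o(1)$. By Lemma 6.7, $\|\Pi_{\ge p}h\|^2\to\sum_{j\ge p}\|g_j\|_\gamma^2$. ∎
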